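# Continuous Flipping-based Policies for Chance-Constrained Markov Decision Processes Need d + 2 Action Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance-constrained Markov decision process (CCMDP) requires that, from every safe state, the next $T$ states be safe with probability at least $1-\alpha$. Shen et al. proposed tossing a coin between two actions, and suggested a neural network that outputs both actions and the bias of the coin. We show that this architecture can fail for topological reasons, and we determine exactly how much it must be enlarged.

In each state dimension $d$, we construct a stable linear system with Gaussian noise and a scalar input. A discontinuous deterministic policy is almost perfectly safe in this system. Yet every mixture of at most $d$ continuous action heads fails with probability almost one from some safe state. Conversely, when the transitions have $L^1$-continuous densities, $d+1$ heads approximate the safety level and expected return of any stationary policy. With $d+2$ heads, a continuous value guarantee is also retained at every safe state. Both numbers are optimal, and neither depends on $T$ or on the action dimension.

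We also show that a state-independent coin over $k>d$ heads has worst-case excess risk exactly $d/k$. With $2\le k\le d$ heads of Lipschitz constant $L$, the unavoidable set of violating states has worst-case volume $\Theta(L^{-k})$.

## 1 Introduction

Randomization lets a safe reinforcement learning (RL) agent trade reward against the probability of failure. Shen, Jiang, Wachi, Hashimoto and Gros [1] argue that a *flipping-based policy*, which randomizes between two actions at each state, is enough for a CCMDP. They give two routes to an implementation. One is a network that outputs two actions, or two Gaussian components, together with a mixing weight; training it is posed as future work [1, Section 4.2 and Appendix A]. The other mixes two trained policies with a constant weight [1, Algorithms 1 and 2]. In both, the action candidates are continuous functions of the state. Since the constraint is imposed at every safe state, errors near a discontinuity cannot be discarded. This paper asks how many continuous candidates are needed.

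**Related work.** Mixtures of two policies are optimal in standard models with one constraint averaged over the initial state [2, 3, 4]. Those results allow discontinuous policies. Zou et al. [5] show that a single continuous policy can be infeasible in continuous-time obstacle avoidance, and propose Gaussian mixtures as a remedy. Obstructions for a single continuous actor also appear in [6]. Our lower bounds apply to the mixtures themselves, with any fixed number of components once $d$ is large enough.

In motion planning, the number of continuous rules is measured by topological complexity [7] and its randomized versions [8, 9], which involve no rewards or risk budgets. The number $d+1$ reflects the classical Lebesgue covering theorem. We use the Poincaré–Miranda theorem in the way that Chase, Moran and Yehudayoff do for replicable learning [10]. We also use the shifted grids of Kolmogorov and Ostrand [11], chattering from relaxed control [12], and continuity in the Young topology [13]. To our knowledge, no earlier work determines the number of continuous components needed in a CCMDP.

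**Contributions.** We prove the matching worst-case bounds in Table 1. One example gives all the lower bounds. The main difficulty in the upper bounds is that, for $T\ge2$, the actions in one region affect the constraints elsewhere. Chattering preserves this influence on average, but can break the constraint where the policy switches. We construct switches that keep the constraint at every state and need no additional heads.

| Question | Answer | Theorems |
|---|---|---|
| Heads for safety at every state and expected return | $d+1$ | 1(b), 2(a) |
| Heads for safety and value at every state | $d+2$ | 1(c), 2(b) |
| Excess risk with $k>d$ heads and constant weights | $d/k$ | 3 |
| Violating volume with $2\le k\le d$ heads of Lipschitz constant $L$ | $\Theta(L^{-k})$ | 4 |

*Table 1: Summary of results. The upper bounds allow an arbitrarily small tolerance in risk and value.*

## 2 Preliminaries: Chance-Constrained Markov Decision Process

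The state space is $\mathbb R^d$, the action set is $\mathcal A$, and the safe set is $\mathbb S\subset\mathbb R^d$. Let $M(\mathcal A)$ be the set of probability laws on $\mathcal A$, with the 1-Wasserstein metric $W$. A policy is a Borel map $\pi:\mathbb R^d\to M(\mathcal A)$. For a function $F(s,a)$ and a law $\nu$, write $F(s,\nu):=\int F(s,a)\,\nu(\mathrm da)$.

**Assumption 1.** The set $\mathcal A$ is a compact convex subset of a Euclidean space, $\mathbb S$ is compact, and the reward $r$ is bounded and continuous. Transitions have densities $p(\cdot|s,a)$, and $(s,a)\mapsto p(\cdot|s,a)$ is continuous into $L^1(\mathbb R^d)$.

The condition on transitions holds whenever $s^+=f(s,a)+\xi$, where $f$ is continuous and the noise $\xi$ has a density.

Let $V^\pi$ and $Q^\pi$ be the value and action-value functions with discount $\gamma\in(0,1)$. For an initial law $\mu_0$, put $J(\pi):=\int V^\pi\mathrm d\mu_0$. Let $P^\pi(s,a)$ be the probability that $s_1,\dots,s_T\in\mathbb S$ when $(s_0,a_0)=(s,a)$ and $\pi$ is followed afterwards. The risk and the feasible set are
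$$
R^\pi(s):=1-P^\pi(s,\pi(s)),\qquad \Pi_\alpha:=\{\pi: R^\pi(s)\le\alpha\ \text{ for all } s\in\mathbb S\}.
$$
This is the pointwise constraint of [1, Section 3 and Remark 3].

**Definition 1.** Let $\Delta_k$ be the set of probability vectors in $\mathbb R^k$. A *configuration* is a point $z=(a_1,\dots,a_k;w)$ of $Z_k:=\mathcal A^k\times\Delta_k$. Its law is $\sum_iw_i\delta_{a_i}$, and the $a_i$ are its *heads*. A *$k$-head policy* is a policy given by a continuous map $\mathbb R^d\to Z_k$.

The network suggested in [1] is the case $k=2$. Our lower bounds cover a larger class.

**Definition 2.** A law on $[-1,1]$ is *unimodal* if it is a point mass or has a density whose superlevel sets are intervals. A *$k$-component policy* has the form $\sum_{i=1}^kw_i(s)\nu_i(s)$, where $w:\mathbb R^d\to\Delta_k$ is Borel and each $\nu_i$ is a weakly continuous map into the unimodal laws.

This class includes mixtures of Gaussians conditioned on $[-1,1]$. Since the weights may jump, it also includes the rule of [5] that plays the mean of the heaviest component.

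## 3 Flipping-based Policy with Continuous Heads

### 3.1 Lower Bounds

Fix $d,T\ge1$, $\gamma\in(0,1)$ and $0<\eta<\alpha<1$. Put
$$
\delta:=\frac{\eta}{40d(d+1)},\qquad b_j:=-1+\frac{2j}{d}\quad(0\le j\le d),\qquad b_*:=-1+\frac1d .
$$
The action set is $[-1,1]$. With $e_d$ the last coordinate vector, the dynamics are
$$
s^+=\tfrac12s+a\,e_d+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d). \tag{EX}
$$
Let $D:=[-4\delta,4\delta]^{d-1}\times[-\delta,\delta]$. The safe set is the union of the following $d+3$ disjoint boxes:
$$
\begin{aligned}
K_{\mathsf{in}}&:=8e_d+[-6\delta,6\delta]^d, & K_0&:=(4+b_0)e_d+\{y\in D: y_i\le\delta\text{ for all }i\},\\
K_{\mathsf{out}}&:=[-2,2]^d, & K_j&:=(4+b_j)e_d+\{y\in D: y_j\ge-\delta\}\quad(1\le j\le d).
\end{aligned}
$$
The reward is $r(s,a):=\min\{1,(s_d-6)_+\}\,(1-|a-b_*|/\delta)_+$.

From $K_{\mathsf{in}}$, the agent must step onto one of $K_0,\dots,K_d$ on its way to $K_{\mathsf{out}}$. The action $b_*$ earns a reward but misses these boxes. The example satisfies Assumption 1. It also satisfies Assumptions 1 and 2 of [1], with the signed distance to $\partial\mathbb S$ as the constraint function.

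**Theorem 1.** *For all sufficiently small $\sigma>0$, the following hold in (EX).*

*(a) Some deterministic policy has risk at most $\eta$ on $\mathbb S$. Some policy in $\Pi_\alpha$ uses at most two actions per state and has value at least $\alpha-\eta$ on $K_{\mathsf{in}}$.*

*(b) Every $k$-component policy with $k\le d$ has risk at least $1-\eta$ at some state of $K_{\mathsf{in}}$.*

*(c) Every $(d+1)$-component policy has a state of $K_{\mathsf{in}}$ at which its risk is at least $1-\eta$ or its value is at most $\eta$.*

The proof finds a state at which the components aim either at all of $K_0,\dots,K_d$ or at none of them. With at most $d$ components, only the second case is possible. With $d+1$ components, the first case leaves no component to collect the reward. Appendix B gives the details.

Thus the two-head network can fail already for $d=2$ and $T=1$, whatever its width, depth or training method. The obstruction is continuity, since the policies in (a) are themselves flipping-based.

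### 3.2 Matching Upper Bounds

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\pi\in\Pi_\alpha$ and $\varepsilon>0$.*

*(a) If $\mu_0$ has a density or is a point mass in $\mathbb S$, some $(d+1)$-head policy $\pi'\in\Pi_{\alpha+\varepsilon}$ satisfies $J(\pi')\ge J(\pi)-\varepsilon$.*

*(b) If $v:\mathbb S\to\mathbb R$ is upper semicontinuous and $v\le V^\pi$, some $(d+2)$-head policy $\pi'\in\Pi_{\alpha+\varepsilon}$ satisfies $V^{\pi'}\ge v-\varepsilon$ on all of $\mathbb S$.*

The proof first freezes $P^\pi$ and $Q^\pi$. A regularized Lagrange multiplier selects a safer and a riskier action near each state. Two interlaced grids place these actions on $d+2$ heads, where separate covers would use $2d+2$. We then modify the policy inside small cubes, keeping the frozen inequalities, until its local averages approach those of $\pi$. Its own $P$ and $Q$ then converge to the frozen ones. Appendix C gives the details. No theorem of [1] is used.

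By Theorem 1, neither number can be lowered. For (b), take $v=(\alpha-\eta)\mathbf 1_{K_{\mathsf{in}}}$, which is continuous on $\mathbb S$.

**Remark 1.** Suppose that $\pi$ is optimal in $\Pi_\alpha$ from every safe state, as in [1]. Because transitions have densities, changing $\pi$ at one state leaves $P^\pi$ and $Q^\pi$ unchanged. Hence $V^\pi(s)=\max\{Q^\pi(s,\nu):P^\pi(s,\nu)\ge1-\alpha\}$ on $\mathbb S$. This function is upper semicontinuous by compactness, so (b) applies with $v=V^\pi$.

## 4 Consequences for Practical Implementation

Throughout this section, $\sigma$ in (EX) is as in Theorem 1.

### 4.1 State-Independent Coins

For a constraint averaged over $\mu_0$, two deterministic policies with constant weights are as good as any larger mixture [1, Theorem 6]. Such a coin can be tossed at every step, as in [1, Algorithm 2], or once per episode. In the second case, risk and value are the weighted averages of those of the components. The next theorem covers both ways of tossing.

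**Theorem 3.** *(a) In (EX), every mixture of $k$ components with constant weights has risk at least $(1-\eta)\min\{1,d/k\}$ at some safe state.*

*(b) Suppose that Assumption 1 holds and $\mu_0$ has a density. For every $\pi\in\Pi_\alpha$, $k>d$ and $\varepsilon>0$, some uniform mixture of $k$ continuous deterministic policies has risk at most $\alpha+d/k+\varepsilon$ on $\mathbb S$ and expected return at least $J(\pi)-\varepsilon$.*

Appendix D contains the proof. Letting $\alpha,\eta\to0$ shows that the term $d/k$ is optimal, including its constant. For small $\alpha$, meeting the pointwise constraint with a constant coin can require about $d/\alpha$ policies. Any $k>2d/\alpha$ suffices when $\Pi_{\alpha/2}$ is nonempty.

### 4.2 Lipschitz Policies with Few Heads

With at most $d$ heads, violations can be confined to a small set by making the heads steep.

**Theorem 4.** *(a) In (EX), let $k\le d$ and $L\ge1$. If the heads of a $k$-head policy are $L$-Lipschitz for the maximum norm, its risk is at least $1-\eta$ on a fraction at least $6^{-d}(12L)^{-k}$ of $K_{\mathsf{in}}$.*

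*(b) Suppose that Assumption 1 holds and $\mu_0$ has a density. Let $\pi\in\Pi_\alpha$, $2\le k\le d$ and $\varepsilon>0$. There is a constant $C$ such that, for all large $L$, some $k$-head policy $\pi'$ with $L$-Lipschitz heads and weights satisfies*
$$
J(\pi')\ge J(\pi)-\varepsilon,\qquad \operatorname{vol}\{s\in\mathbb S:R^{\pi'}(s)>\alpha+\varepsilon\}\le CL^{-k}.
$$

Appendix E contains the proof. For the two-head network with $d\ge2$, the sharp order is $L^{-2}$.

**Remark 2.** The policies in Theorems 2 and 3(b) can be taken from any network class that approximates continuous maps uniformly on compact sets, followed by projection onto the configuration space. This is justified at the end of Appendix C.

## 5 Conclusions

Once action candidates must be continuous, their number is governed by the state dimension. Safety at every state takes $d+1$ heads in the worst case, and a value guarantee at every state takes one more. These bounds rely on a state-dependent coin. With constant weights, any finite number $k>d$ of heads leaves a worst-case excess risk of $d/k$.

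## Appendix

## A Limitations

The lower bounds are worst-case statements, and a particular task may need fewer heads. The upper bounds require transition densities and give no training algorithm or bound on network size. They also increase the risk level by $\varepsilon$, so exact feasibility follows only when the reference policy has some slack. The constant $C$ in Theorem 4(b) depends on the instance, on $\pi$ and on $\varepsilon$.

## B Proof of Theorem 1

We use the Poincaré–Miranda theorem [14]: *if $F:[-c,c]^\ell\to\mathbb R^\ell$ is continuous, and each $F_j$ is nonpositive on $\{x_j=-c\}$ and nonnegative on $\{x_j=c\}$, then $F$ has a zero.*

Distances are in the maximum norm. Put $\eta_0:=\Pr\{\sigma\|\xi\|_\infty\ge\delta/2\}$, and take $\sigma$ so small that
$$
T\eta_0\le\eta/2,\qquad 6\sigma^2/(1-\gamma)\le\eta/2 .
$$
Write the states of $K_{\mathsf{in}}$ as $8e_d+2x$ with $x\in[-3\delta,3\delta]^d$. The mean successor is then $f(x,a)=x+(4+a)e_d$. Define
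$$
\varphi_j(x,a):=\min\Big\{1,\ \big(2-\tfrac2\delta\operatorname{dist}(f(x,a),K_j)\big)_+\Big\},\qquad 0\le j\le d .
$$
This function equals $1$ at distance at most $\delta/2$ from $K_j$ and vanishes at distance at least $\delta$.

The last coordinate of $f$ lies in $[3-3\delta,5+3\delta]$, so $f$ is farther than $\delta$ from $K_{\mathsf{in}}\cup K_{\mathsf{out}}$. Therefore
$$
\Pr\{s^+\in\mathbb S\mid x,a\}\le\eta_0+\sum_{j=0}^d\varphi_j(x,a). \tag{1}
$$
For $1\le j\le d$ we also have
$$
x_j\le-2\delta\ \Rightarrow\ \varphi_j(x,\cdot)\equiv0,\qquad x_j\ge2\delta\ \Rightarrow\ \varphi_0(x,\cdot)\equiv0. \tag{2}
$$
For $j<d$, this follows by comparing $j$-th coordinates. For $j=d$, the last coordinate of $f$ is at most $5-2\delta$ in the first case and at least $3+2\delta$ in the second.

Put $\kappa:=20d\delta=\eta/(2(d+1))$. Say that a component $\nu_i$ *serves* the index $j$ at $x$ if $\varphi_j(x,\nu_i(x))>\kappa$.

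**Proposition 1.** *At each $x$, a component serves at most one index. If it serves one, its expected immediate reward is at most $\eta/2$. If it serves none, its next state is safe with probability at most $\eta$.*

*Proof.* For $j\in\{0,\dots,d,*\}$, let $I_j:=[b_j-5\delta,b_j+5\delta]\cap[-1,1]$. These intervals are more than $1/(2d)$ apart.

A unimodal law gives mass greater than $\kappa$ to at most one of them. This is clear for point masses. A density doing otherwise would exceed $\kappa/(10\delta)=2d$ at a point of each of two intervals. It would then exceed $2d$ on the gap between them, giving total mass greater than one.

Now $\varphi_j(x,\cdot)\le\mathbf 1_{I_j}$ and $r(s,\cdot)\le\mathbf 1_{I_*}$, which proves the first two claims. The third follows from (1), since $\eta_0+(d+1)\kappa\le\eta$. ∎

**Proposition 2.** *Fix finitely many components, an integer $1\le\ell\le d$, and $x_{\ell+1},\dots,x_d\in[-3\delta,-2\delta]$. For some $x_1,\dots,x_\ell\in[-3\delta,3\delta]$, either each of $0,\dots,\ell$ is served by one of these components, or none of these components serves any index.*

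*Proof.* The functions $N_j(x):=\sum_i(\varphi_j(x,\nu_i(x))-\kappa)_+$ are continuous. By (2), $N_j=0$ for $j>\ell$, and the functions $F_j:=N_j-N_0$ for $1\le j\le\ell$ satisfy the Poincaré–Miranda sign conditions. So $N_0=\dots=N_\ell$ at some point. The two alternatives correspond to this common value being positive or zero. ∎

*Proof of Theorem 1.* (a) On $K_{\mathsf{in}}$, let $j=0$ if all $x_i\le0$, and otherwise let $j$ be the least index with $x_j>0$. Play $a=b_j-x_d$. This action lies in $[-1,1]$: use the sign of $x_d$ when $j\in\{0,d\}$, and $|b_j|\le1-2/d$ otherwise. The cube of radius $\delta$ about the mean successor lies in $K_j$.

Play $-1$ on $K_0,\dots,K_d$ and $0$ elsewhere. From these boxes and from $K_{\mathsf{out}}$, the cube of radius $\delta$ about the mean successor lies in $K_{\mathsf{out}}$. The risk is thus at most $T\eta_0\le\eta$.

Now modify the policy to play $b_*$ with probability $\alpha-\eta$ on $K_{\mathsf{in}}$. If the first action is not $b_*$ and the first $T$ disturbances are smaller than $\delta/2$, the trajectory stays safe and does not return to $K_{\mathsf{in}}$ in that time. So the risk is at most $\alpha$. Rewards are nonnegative, so the value on $K_{\mathsf{in}}$ is at least $\alpha-\eta$.

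(b) Apply Proposition 2 with $\ell=d$. At most $d$ components cannot serve $d+1$ indices, so at the resulting state none serves any index. By Proposition 1, the risk there is at least $1-\eta$, whatever the weights.

(c) Apply Proposition 2 with $\ell=d$ again. If no index is served, the risk is at least $1-\eta$. Otherwise each of the $d+1$ components serves an index, and the expected immediate reward is at most $\eta/2$.

It remains to bound the later rewards. Under any actions, the last coordinate at time $t\ge1$ is at most
$$
2+(6+6\delta)2^{-t}+G_t\le 11/2+G_t,
$$
where $G_t$ is a centered Gaussian of variance at most $4\sigma^2/3$. By Chebyshev's inequality, this exceeds $6$ with probability at most $6\sigma^2$. Later rewards therefore contribute at most $6\sigma^2/(1-\gamma)\le\eta/2$. ∎

## C Proof of Theorem 2

### C.1 Stability of risk and value

Write $\pi_n\Rightarrow\pi$ if $\int F(s,\pi_n(s))\,\mathrm ds\to\int F(s,\pi(s))\,\mathrm ds$ for every compactly supported Lipschitz function $F$ on $\mathbb R^d\times\mathcal A$. This is Young convergence. Statements like the following are standard (see [13]).

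**Proposition 3.** *The functions $P^\pi$ and $Q^\pi$ are bounded and continuous. If $\pi_n\Rightarrow\pi$, then $P^{\pi_n}\to P^\pi$ and $Q^{\pi_n}\to Q^\pi$ locally uniformly. If also $\mu_0$ has a density, then $J(\pi_n)\to J(\pi)$.*

*Proof.* For a Borel set $E$, put $(\mathcal T^\pi_EF)(s,a):=\int_EF(y,\pi(y))\,p(y|s,a)\,\mathrm dy$. Then
$$
P^\pi=(\mathcal T^\pi_{\mathbb S})^T1,\qquad Q^\pi=\sum_{t\ge0}\gamma^t(\mathcal T^\pi_{\mathbb R^d})^tr .
$$
By Assumption 1, the functions $\mathcal T_E^\pi F$ with $|F|\le1$ form an equicontinuous family. This gives the first claim.

Let $F_n$ be uniformly bounded and converge locally uniformly to a continuous $F$. For every $\psi\in L^1$,
$$
\int\psi(s)F_n(s,\pi_n(s))\,\mathrm ds\to\int\psi(s)F(s,\pi(s))\,\mathrm ds. \tag{3}
$$
Indeed, dominated convergence lets us replace $F_n$ by $F$. We then approximate $\psi$ in $L^1$ by a continuous function of compact support, and its product with $F$ uniformly by Lipschitz functions with a common compact support.

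By (3), $\mathcal T_E^{\pi_n}F_n\to\mathcal T_E^\pi F$ pointwise, and equicontinuity makes the convergence locally uniform. Induction handles $P$ and each term of $Q$, and the tails of the series are uniformly small. For $J$, apply (3) with $F_n=Q^{\pi_n}$ and $\psi$ the density of $\mu_0$. ∎

Now fix $\pi\in\Pi_\alpha$ and $\varepsilon>0$. Write $P=P^\pi$, $Q=Q^\pi$, $\theta=1-\alpha$ and $B=\sup|Q|$. Fix an upper semicontinuous $v\le V^\pi$ on $\mathbb S$, taking $v=-B$ if none is specified. At $s\in\mathbb S$, call a law $\nu$

- *1-good* if $P(s,\nu)>\theta-\varepsilon$;
- *2-good* if, in addition, $Q(s,\nu)>v(s)-\varepsilon$.

At $s\notin\mathbb S$, every law is both 1-good and 2-good. An action is good if its point mass is. For $q\in\{1,2\}$, put
$$
\mathcal G^q_k:=\{(s,z)\in\mathbb R^d\times Z_k:\text{ the law of $z$ is $q$-good at $s$}\},
$$
and let $\mathcal G_k^q(s)$ be its fiber over $s$. The set $\mathcal G^q_k$ is open, because $\mathbb S$ is closed and $v$ is upper semicontinuous. At each $s$, the $q$-good laws form a convex set containing $\pi(s)$.

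### C.2 A continuous selection of good configurations

The next proposition allows the two actions of a good pair to be chosen at different nearby points.

**Proposition 4.** *There are $h>0$ and maps $a^+,a^-:\mathbb R^d\to\mathcal A$ with the following property. Whenever $\|c-s\|_\infty\le h$ and $\|c'-s\|_\infty\le h$, the action $a^+(c)$ is 1-good at $s$, and some law on $\{a^+(c),a^-(c')\}$ is 2-good at $s$.*

*Proof.* Choose $\omega>0$ with $2\sqrt{B\omega}<\varepsilon$, and define
$$
\Lambda_c(\lambda):=\max_{a\in\mathcal A}\{Q(c,a)+\lambda(P(c,a)-\theta)\},\qquad
\lambda(c):=\operatorname*{argmin}_{\lambda\ge0}\Big\{\Lambda_c(\lambda)+\frac\omega2\lambda^2\Big\}.
$$
The function $\Lambda_c$ is convex and 1-Lipschitz. So the minimizer is unique and lies in $[0,1/\omega]$, and hence it is continuous in $c$.

The right and left derivatives of $\Lambda_c$ are the largest and smallest values of $P(c,a)-\theta$ over the maximizing actions. The optimality condition therefore gives maximizing actions $a^\pm(c)$ at $\lambda(c)$ such that
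$$
P(c,a^+(c))\ge\theta-\omega\lambda(c),\qquad P(c,a^-(c))\le\theta-\omega\lambda(c)\ \text{ if }\lambda(c)>0. \tag{4}
$$
For $s\in\mathbb S$ and $\lambda\ge0$, averaging over $\pi(s)$ gives $\Lambda_s(\lambda)\ge V^\pi(s)\ge-B$. Comparison with $\lambda=0$ yields $\omega\lambda(s)^2/2\le2B$, so $\omega\lambda(s)<\varepsilon$.

Suppose that no $h$ works. Then there are counterexamples $s_n\in\mathbb S$, $c_n$, $c_n'$ which, along a subsequence, all tend to some $s\in\mathbb S$. We may assume that $a^+(c_n)\to b$ and $a^-(c_n')\to b'$. Both $b$ and $b'$ are maximizing actions at $(s,\lambda(s))$, and $b$ is 1-good at $s$ by (4).

If $\lambda(s)=0$, then $Q(s,b)=\Lambda_s(0)\ge v(s)$, so $b$ is 2-good. If $\lambda(s)>0$, then (4) gives a law $\nu$ on $\{b,b'\}$ with $P(s,\nu)=\theta-\omega\lambda(s)$. This law is 2-good, since
$$
Q(s,\nu)=\Lambda_s(\lambda(s))+\omega\lambda(s)^2\ge v(s).
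$$
In either case, openness shows that both conclusions hold for large $n$, a contradiction. ∎

**Grid functions.** Fix $a^\circ\in\mathcal A$, a width $\rho\in(0,1/4]$ and an offset $o\in\mathbb R$. Put
$$
t_j(s):=\operatorname{dist}(s_j/h,\ o+\mathbb Z),\qquad u_j:=\min\{1,t_j/\rho\}.
$$
Sort the $u_j$ as $u_{(1)}\le\dots\le u_{(d)}$, and set $u_{(0)}=0$ and $u_{(d+1)}=1$. The gaps
$$
\beta^o_i:=u_{(i+1)}-u_{(i)},\qquad 0\le i\le d,
$$
are nonnegative, sum to one, and are $2/(\rho h)$-Lipschitz.

Where $\beta_i^o>0$, the set of $i$ coordinates with the smallest $u_j$ is well defined and locally constant. These coordinates have $t_j<\rho$, and the others have $t_j>0$. Round the former to the nearest point of $h(o+\mathbb Z)$ and the latter to the nearest point of $h(o+\frac12+\mathbb Z)$. The resulting point $c_i^o(s)$ is within $h$ of $s$ and is locally constant on $\{\beta_i^o>0\}$. Define
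$$
H_i^{o,\pm}(s):=\min\{1,\,2(d+1)\beta_i^o(s)\}\,\big(a^\pm(c_i^o(s))-a^\circ\big),
$$
with value zero where $\beta_i^o=0$. On any segment, either $c_i^o$ is constant or $\beta_i^o$ vanishes somewhere. In both cases the Lipschitz bound on $\beta_i^o$ shows that $H_i^{o,\pm}$ is $O(1/\rho)$-Lipschitz.

**Proposition 5.** *For $q\in\{1,2\}$, there is a continuous map $\mathbb R^d\to Z_{d+q}$ whose graph lies in $\mathcal G^q_{d+q}$.*

*Proof.* For $q=1$, take
$$
a_i:=a^\circ+H_i^{0,+},\qquad w_i\propto\Big(\beta_i^0-\frac1{2(d+1)}\Big)_+,\qquad 0\le i\le d. \tag{5}
$$
The normalizing sum is at least $1/2$. Every head of positive weight plays $a^+(c_i^0(s))$, which is 1-good.

For $q=2$, set $H_{d+1}^{o,\pm}:=0$ and take
$$
a_i:=a^\circ+H_i^{0,+}+H_{d+1-i}^{1/2,-},\qquad 0\le i\le d+1 .
$$
The two added terms are never both nonzero. Otherwise $i$ coordinates of $s/h$ would be at distance less than $1/4$ from $\mathbb Z$, and $d+1-i$ coordinates at distance less than $1/4$ from $\frac12+\mathbb Z$. That would require $d+1$ distinct coordinates. Hence $a_i\in\mathcal A$ by convexity.

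At each $s$, some $\beta_i^0$ and some $\beta_j^{1/2}$ are at least $1/(d+1)$. Heads $i$ and $d+1-j$ then play $a^+(c_i^0(s))$ and $a^-(c_j^{1/2}(s))$. By Proposition 4, some weight vector makes the configuration 2-good at $s$. By openness, the same vector works in a neighborhood of $s$. Combine these vectors with a locally finite partition of unity. The result is continuous, and it is 2-good everywhere by convexity. ∎

### C.3 Moving between good configurations

**Proposition 6.** *Let $q\in\{1,2\}$ and $s\in\mathbb R^d$.*

*(a) The law $\pi(s)$ is a limit of finite convex combinations of $q$-good laws with at most $q+1$ atoms.*

*(b) If $k\ge q+1$, then $\mathcal G_k^q(s)$ is path-connected.*

*Proof.* Both claims are immediate for $s\notin\mathbb S$, so let $s\in\mathbb S$.

(a) Approximate $\pi(s)$ by a finitely supported $q$-good law. Consider the laws on its support with the same mean of $P$ and, if $q=2$, the same mean of $Q$. They form a polytope whose vertices have at most $q+1$ atoms.

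(b) Call a set of at most $q$ actions a *base* if it supports a $q$-good law. Every good configuration has a base among its heads. For $q=1$, take the head with the largest $P$. For $q=2$, maximize the mean of $Q$ over weights that keep the mean of $P$ fixed; a maximizing vertex has at most two atoms.

Two good configurations that contain the same base are connected. First change their weights linearly to a fixed good law on that base. At least one head now has weight zero, and such heads can move freely. Moving one onto an active head and transferring the weight exchanges their roles without changing the law. These exchanges turn any placement of the base on the heads into any other.

If the union of two bases has at most $k$ elements, some good configuration contains both. This settles every case except $q=2$ with two disjoint pairs. There it suffices to find a base with one action from each pair. That is immediate if one of the four actions is 2-good by itself.

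Otherwise, represent an action by the point $(P-\theta+\varepsilon,\ Q-v+\varepsilon)$. For $i=1,2$, the $i$-th pair must have the form
$$
(x_i,-y_i),\quad(-x_i',y_i'),\qquad x_i,y_i'>0,\quad y_i,x_i'\ge0 .
$$
The segment from $(x_i,-y_i)$ to $(-x_j',y_j')$ meets the open positive quadrant exactly when $g_{ij}:=(y_i/x_i)(x_j'/y_j')<1$. Since $g_{12}g_{21}=g_{11}g_{22}<1$, one of the two cross pairs is a base. ∎

### C.4 Chattering within an open constraint

Let $Z$ be $Z_k$ or $\mathcal A^k$, and let $\mathcal G\subset\mathbb R^d\times Z$ be open. Let $\Omega\subset\mathbb R^d$ be open with null complement, and let $z^0:\Omega\to Z$ be continuous with graph in $\mathcal G$. Call $\zeta$ *reachable at $c$* if it lies in the path component of $z^0(c)$ in $\mathcal G(c)$.

Since $\mathcal G(c)$ is open in a convex set, a reachable $\zeta$ is joined to $z^0(c)$ by a polygonal path $\Gamma:[0,1]\to\mathcal G(c)$ with $\Gamma(1)=\zeta$. For a continuous function $\tau$ with values in $[0,2]$, define
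$$
z(s):=\begin{cases}(1-\tau(s))z^0(s)+\tau(s)z^0(c),&\tau(s)\le1,\\ \Gamma(\tau(s)-1),&\tau(s)\ge1.\end{cases} \tag{6}
$$
This map is continuous. It equals $z^0$ where $\tau=0$ and equals $\zeta$ where $\tau=2$. By openness of $\mathcal G$ and compactness of the path, its graph lies in $\mathcal G$ over a neighborhood of $c$ that does not depend on $\tau$.

**Proposition 7.** *Let $\Phi_1,\dots,\Phi_m:Z\to M(\mathcal A)$ be continuous. Suppose that, for every $c\in\Omega$ and $n\ge1$, there is a random configuration $\zeta$ with finitely many values, all reachable at $c$, such that*
$$
W(\mathbb E\,\Phi_i(\zeta),\pi(c))<1/n\quad\text{for all }i.
$$
*Then there are finite unions $E_n\subset\Omega$ of disjoint closed cubes and continuous maps $z^n:E_n\to Z$ with the following properties.*

- *The graph of $z^n$ lies in $\mathcal G$, and $z^n=z^0$ on $\partial E_n$.*
- *For each $i$, any policies $\pi_n$ that equal $\Phi_i\circ z^n$ on $E_n$ satisfy $\pi_n\Rightarrow\pi$.*
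- *If $z^0$ is locally Lipschitz, then $z^n$ is Lipschitz on each cube.*

*Proof.* Apply Lebesgue differentiation to $W(\pi(\cdot),\nu)$ for a countable dense set of laws $\nu$. It follows that, for almost every $c$, the average of $W(\pi(s),\pi(c))$ over a shrinking cube centered at $c$ tends to zero.

Fix $n$. For each such $c\in\Omega$, choose $\zeta$ as in the hypothesis, with values $\zeta_l$ of probabilities $p_l>0$. Every sufficiently small closed cube $U\subset\Omega$ centered at $c$ has diameter below $1/n$, has the above average below $1/n$, and admits construction (6) for every $\zeta_l$. By the Vitali covering theorem, finitely many disjoint such cubes cover $[-n,n]^d$ except for volume at most $1/n$. Let $E_n$ be their union.

Cut each cube $U$ into slabs of volumes $p_l\operatorname{vol}(U)$. On the $l$-th slab, use (6) with target $\zeta_l$. Choose $\tau$ to be Lipschitz, zero on the boundary of the slab, and equal to $2$ outside a fraction $1/n$ of it. This defines $z^n$ and gives the first and third properties.

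For the second, let $F$ be Lipschitz with compact support. On a cube $U$ centered at $c$,
$$
\begin{aligned}
\int_UF(s,\pi_n(s))\,\mathrm ds&=\operatorname{vol}(U)\big(F(c,\mathbb E\,\Phi_i(\zeta))+O(1/n)\big),\\
\int_UF(s,\pi(s))\,\mathrm ds&=\operatorname{vol}(U)\big(F(c,\pi(c))+O(1/n)\big),
\end{aligned}
$$
with constants depending only on $F$ and $d$. The two right sides differ by $O(\operatorname{vol}(U)/n)$. The cubes on which $F$ does not vanish identically have bounded total volume. For large $n$, the uncovered set contributes $O(1/n)$. Summing proves the claim. ∎

### C.5 Completion of the proof

*Proof of Theorem 2.* Take $q=1$ for (a) and $q=2$ for (b). Apply Proposition 7 with $\Omega=\mathbb R^d$, $\mathcal G=\mathcal G^q_{d+q}$, the map $z^0$ from Proposition 5, and $\Phi_1(z)$ the law of $z$. Its hypothesis holds by Proposition 6.

Extend $z^n$ by $z^0$ outside $E_n$. This gives $(d+q)$-head policies $\pi_n\Rightarrow\pi$ that are $q$-good at every state. By Proposition 3, for large $n$ both $|P^{\pi_n}-P|$ and $|Q^{\pi_n}-Q|$ are below $\varepsilon$ on $\mathbb S\times\mathcal A$. Hence $R^{\pi_n}<\alpha+2\varepsilon$ on $\mathbb S$. If $q=2$, then also $V^{\pi_n}>v-2\varepsilon$ on $\mathbb S$. If $\mu_0$ has a density, then $J(\pi_n)\to J(\pi)$.

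It remains to treat (a) when $\mu_0$ is a point mass at $c\in\mathbb S$. Take $v(c)=V^\pi(c)$ and $v=-B$ elsewhere, which is upper semicontinuous. Proposition 4 gives a 2-good law at $c$ with at most two atoms. It is the law of some $\zeta\in\mathcal G^1_{d+1}(c)$, and this fiber is path-connected. Apply (6) once more, starting from the extended $z^n$, with $\tau(c)=2$ and $\tau$ supported in a sufficiently small cube of volume at most $1/n$. The policies remain 1-good and still converge to $\pi$. Now $V^{\pi_n}(c)>V^\pi(c)-2\varepsilon$ for large $n$.

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

For Remark 2, the graph of $z^n$ over $\mathbb S$ is a compact subset of the open set $\mathcal G$. Sufficiently accurate uniform approximations on $\mathbb S\cup[-n,n]^d$ therefore remain in $\mathcal G$ and still converge to $\pi$. The same reasoning applies to the maps in Appendix D.

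## D Proof of Theorem 3

(a) Apply Proposition 2, with $\ell=d$, to the $\min\{k,d\}$ heaviest components. At some state of $K_{\mathsf{in}}$, none of them serves an index. Their total weight is at least $\min\{1,d/k\}$, and each fails in one step with probability at least $1-\eta$. Only the first toss is involved, so the bound holds for both ways of tossing.

(b) Use the notation of Appendix C, with $Z=\mathcal A^k$ and
$$
\mathcal G:=\Big\{(s,z):\ s\notin\mathbb S\ \text{ or }\ \sum_{i=1}^kP(s,a_i)>k(\theta-\varepsilon)-d\Big\}.
$$
This set is open. Since $k>d$ and $P\ge0$, the fiber $\mathcal G(s)$ contains every configuration in which at most $d$ heads fail to be 1-good.

Take $\rho=1/(2k)$, and define $z^0$ by $a_i:=a^\circ+H_0^{i/k,+}$ for $1\le i\le k$. Each coordinate of $s/h$ is at distance less than $\rho$ from $i/k+\mathbb Z$ for at most one $i$. So $\beta_0^{i/k}(s)=1$ for all but at most $d$ indices, and the graph of $z^0$ lies in $\mathcal G$.

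We verify the hypothesis of Proposition 7 for $\Phi_i(z)=\delta_{a_i}$. It is immediate outside $\mathbb S$, so let $s\in\mathbb S$. By Proposition 6(a), it suffices to consider a 1-good law $\nu=(1-t)\delta_b+t\delta_{b'}$ and to find a random reachable configuration in which every head has law $\nu$. Order the atoms so that $P(s,b)\ge P(s,b')$. Then $b$ is 1-good.

First move the heads of $z^0(s)$ to $b$ one at a time, beginning with those that are not 1-good. At most $d$ heads fail to be 1-good at any time. Next move any chosen set of at most $\lceil tk\rceil$ heads to $b'$, one at a time. During each move, at most $tk$ other heads are at $b'$, and the moving head has $P\ge P(s,b)-1$. Hence
$$
\sum_iP(s,a_i)\ge kP(s,\nu)-1>k(\theta-\varepsilon)-d .
$$
So every configuration with $\lfloor tk\rfloor$ or $\lceil tk\rceil$ heads at $b'$ and the rest at $b$ is reachable. Choose this number at random with mean $tk$, and choose the heads uniformly. Each head then has law $\nu$.

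Proposition 7, with extension by $z^0$, gives continuous deterministic policies $\pi_{n,1},\dots,\pi_{n,k}$ whose joint graph lies in $\mathcal G$. Each converges to $\pi$, and so does their per-step uniform mixture. By Proposition 3, under either way of tossing, the probability of $T$ safe steps from $s$ is
$$
\frac1k\sum_iP(s,\pi_{n,i}(s))+o(1)\ \ge\ \theta-\varepsilon-\frac dk-o(1),
$$
uniformly on $\mathbb S$. The expected return tends to $J(\pi)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## E Proof of Theorem 4

(a) Fix $x_{k+1},\dots,x_d\in[-3\delta,-2\delta]$. Proposition 2 with $\ell=k$ gives a point $x^*$ of this $k$-dimensional slice at which no head serves an index. Since $\kappa\le1/2$, the mean successor of each head is at distance at least $3\delta/4$ from $\mathbb S$.

If $\|x-x^*\|_\infty\le\delta/(12L)$, each mean successor moves by at most $(1+2L)\delta/(12L)\le\delta/4$. The risk at $x$ is therefore at least $1-\eta_0\ge1-\eta$. Such points occupy $k$-dimensional volume at least $(\delta/(12L))^k$ in the slice. Integrate over the other $d-k$ coordinates and divide by $(6\delta)^d$ to obtain the claim.

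(b) Use the grid with offset $0$. In (5), keep heads $0,\dots,k-1$ and transfer the remaining weight to head $0$. The resulting map $z_\rho$ is $O(1/\rho)$-Lipschitz. If fewer than $k$ coordinates have $t_j<\rho$, then $\beta_i^0=0$ for all $i\ge k$, so no weight is transferred. Thus $z_\rho$ is 1-good outside
$$
X_\rho:=\{s\in\mathbb S:\ t_j(s)<\rho\text{ for at least $k$ indices }j\}.
$$
Since $\mathbb S$ is bounded, $\operatorname{vol}(X_\rho)=O(\rho^k)$.

Let $\Omega:=\{s:t_j(s)>0\text{ for all }j\}$. On $\Omega$, let $z^0$ put all its weight on head $0$ at $a^+(c_0^0(s))$, with the other heads at $a^\circ$. This map is locally constant, 1-good and independent of $\rho$. It agrees with $z_\rho$ wherever all $t_j\ge\rho$.

Since $k\ge2$, Propositions 6 and 7 apply to $z^0$ and $\mathcal G_k^1$, giving $E_n$ and $z^n$. Each $E_n$ is compact in $\Omega$, so there is $\rho_n>0$ such that $z_\rho=z^0$ on $E_n$ for all $\rho\le\rho_n$. For these $\rho$, let $\pi_{n,\rho}$ be given by $z^n$ on $E_n$ and by $z_\rho$ elsewhere. It is a $k$-head policy.

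For every choice of $\rho_n'\le\rho_n$, we have $\pi_{n,\rho_n'}\Rightarrow\pi$. By Proposition 3, there is consequently one $n$ such that, for all $\rho\le\rho_n$,
$$
\sup_{\mathbb S\times\mathcal A}|P^{\pi_{n,\rho}}-P|<\varepsilon,\qquad J(\pi_{n,\rho})>J(\pi)-\varepsilon .
$$
Fix this $n$. The risk of $\pi_{n,\rho}$ is below $\alpha+2\varepsilon$ on $\mathbb S\setminus X_\rho$. Its Lipschitz constant on the finitely many cubes does not depend on $\rho$, so it is $C_1/\rho$-Lipschitz on $\mathbb R^d$ for some constant $C_1$. Taking $\rho=C_1/L$ and replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
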